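# What Does Proximal Matching Learn? Minimax Rates for Nonconvex Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal matching trains a denoiser to act as the proximal operator of a log-prior. Its guarantee, due to Fang, Buchanan and Sulam, concerns a population loss whose bandwidth has already been sent to zero. Training, however, uses a positive bandwidth and finitely many samples, and ends at an approximate minimizer. We give a guarantee that covers all three features. For every prior and every bandwidth, the minimizer of the loss is exactly a proximal operator, and near-minimizers are close to it. For a prior with a $\beta$-Hölder density, $\beta\le2$, on an unknown $k$-dimensional submanifold of $\mathbb R^n$, proximal matching with $N$ samples recovers the true proximal operator with mean squared error $O\big(n(\log N/N)^{\beta/(2\beta+k)}\big)$. No log-concavity, margin condition or lower bound on the density is needed, and the target may be discontinuous. We prove that the dependence on $N$ is minimax optimal, including the logarithm. For $k=n$, a reweighted loss is optimal for every $\beta>0$.

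## 1 Introduction

Many solvers for inverse problems access a prior $p$ only through the proximal operator of $-\sigma^2\log p$, which is the maximum a posteriori (MAP) denoiser for Gaussian noise. Plug-and-Play methods put a learned denoiser in its place (Venkatakrishnan et al., 2013). Fang et al. (2024) introduced learned proximal networks (LPNs), which are proximal operators by construction. They also introduced the *proximal matching* loss to steer these networks to the correct operator.

Their Theorem 3.2 assumes a continuous, compactly supported density. It identifies the MAP denoiser as the minimizer of the *limit* of the population loss as a bandwidth $\gamma$ tends to zero. This leaves two questions. *Do the minimizers at positive bandwidth approach the MAP denoiser?* And *how many samples are needed to learn it?* Pesme et al. (2025) point out that no error bound is available for proximal matching. They obtain rates for a different procedure, assuming a smooth log-concave prior and access to its posterior-mean denoisers. The nonconvex priors that motivate LPNs are harder: their posteriors can have competing modes, so the target can jump. Appendix A reviews the literature.

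We answer both questions. The minimizers converge for every bounded density and for every prior with an atom (Theorem 3.2). A calibration inequality, valid for all priors, turns a small excess loss into a small error (Theorem 3.3). Our main result bounds the bias, the sampling error and the optimization error of proximal matching, also for priors on manifolds (Theorem 4.2). A lower bound shows that no method has a better rate in the sample size (Theorem 4.3).

## 2 Background

Let $x\sim\mu$ be a signal in $\mathbb R^n$ and let $y=x+\sigma v$, with $v\sim\mathcal N(0,I)$ independent of $x$. We write $\varphi$ for the density of $\mathcal N(0,\sigma^2I)$, $B(x,t)$ for an open ball, and $B_t$ for the closed ball of radius $t$ at the origin.

**Proximal operators.** A map $f$ is a proximal operator of $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ if $f(y)$ minimizes $\frac12\|y-x\|^2+R(x)$ over $x$. Suppose $\psi$ is finite and convex, with conjugate $\psi^*$. By the Fenchel–Young equality, every selection of $\partial\psi$ is a proximal operator of $\psi^*-\frac12\|\cdot\|^2$ (see Gribonval & Nikolova, 2020). Such a $\psi$ is differentiable almost everywhere. An LPN is the gradient of a convex network.

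**Proximal matching.** The loss of Fang et al. (2024) is
$$
\mathcal L_{PM}(f;\gamma,\mu)=1-(\pi\gamma^2)^{-n/2}\,V(f;\mu),\qquad V(f;\mu)=\mathbb E\,e^{-\|f(y)-x\|^2/\gamma^2}.
$$
We measure suboptimality by the *relative gap*, which does not depend on how the loss is normalized:
$$
\delta(f;\mu)=1-\frac{V(f;\mu)}{\sup_{g\text{ measurable}}V(g;\mu)}\in[0,1].
$$
Let $\mu_N$ be the empirical measure of $N$ independent samples from $\mu$. The training algorithm draws fresh noise at every step, so its objective is $\mathcal L_{PM}(\cdot\,;\gamma,\mu_N)$.

## 3 Proximal Matching at Positive Bandwidth

We first solve the training problem for a fixed $\gamma>0$. Define
$$
F(z,y)=\int e^{-\|z-x\|^2/\gamma^2}\varphi(y-x)\,\mu(dx),\qquad M(y)=\sup_zF(z,y),\qquad \psi_\gamma(y)=\tfrac12\|y\|^2+\sigma^2\log M(y).
$$
Then $V(f;\mu)=\int F(f(y),y)\,dy$.

**Proposition 3.1 (The minimizer is a proximal operator).** *Let $\mu$ be any probability measure and $\gamma>0$. The function $\psi_\gamma$ is finite and convex. For every $y$, $F(\cdot,y)$ has a maximizer, and every maximizer lies in $\partial\psi_\gamma(y)$ and in the closed convex hull of $\operatorname{supp}\mu$. Hence $\mathcal L_{PM}(\cdot\,;\gamma,\mu)$ has an almost everywhere unique minimizer $f_\gamma=\nabla\psi_\gamma$, a proximal operator of $\psi_\gamma^*-\frac12\|\cdot\|^2$.*

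The proof is in Appendix C.1. The proposition also applies to $\mu_N$, so restricting training to gradients of convex functions costs nothing at any bandwidth or sample size. Next, we move the limit in $\gamma$ outside the minimization.

**Theorem 3.2 (Convergence of minimizers).** *Assume one of the following.*

1. *$\mu$ has a bounded density $p$. Put $\bar p(x)=\lim_{t\searrow0}\operatorname{ess\,sup}_{B(x,t)}p$, which equals $p(x)$ if $p$ is continuous.*
2. *$\mu$ has an atom. Put $\bar p(x)=\mu(\{x\})$.*

*Then, for almost every $y$, $\operatorname{prox}_{-\sigma^2\log\bar p}(y)$ is a single point and $f_\gamma(y)$ converges to it as $\gamma\searrow0$.*

Appendix C.2 contains the proof. Neither continuity nor bounded support is required. In particular, the theorem covers the Laplace prior in the first experiment of Fang et al. (2024).

### 3.1 From small loss to small error

When a posterior has two nearly equal modes, choosing the wrong one costs little loss but causes a large error. One usually excludes this with a margin assumption. Under Gaussian noise, near ties are automatically rare.

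**Theorem 3.3 (Calibration for every prior).** *Let $\mu$ be any probability measure, let $\gamma>0$, and let $\nu$ be the probability measure with density proportional to $M$. For every measurable $f$ and every $T>0$, with $\delta=\delta(f;\mu)$,*
$$
\int\min\{\|f-f_\gamma\|,T\}\,d\nu\;\le\;(8\sigma\sqrt n+\gamma)\sqrt\delta+T\delta .
$$

The proof is in Appendix C.3. The exponent $1/2$ is optimal. If $\mu$ is the point mass at the origin and $f\equiv z$ with $\|z\|\le T$, then the left side equals $\|z\|\ge\gamma\sqrt\delta$.

## 4 Learning Proximal Operators from Samples

For rates, we consider Hölder densities on submanifolds. Let $\mathcal H^k$ denote $k$-dimensional Hausdorff measure.

**Definition 4.1 (Prior class).** Fix an integer $1\le k\le n$ and positive numbers $\beta,L,\Lambda,\rho,r$ with $r\le\rho/4$. Let $\Omega=\{u\in\mathbb R^k:\|u\|<r\}$. The class $\mathcal P$ consists of the probability measures $\mu=p\,\mathcal H^k|_S$ with the following properties.

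1. $S\subset\mathbb R^n$ is closed and $\mathcal H^k(S\cap B_{2\rho})\le\Lambda$. For each $x\in S$ there are orthonormal coordinates and a $C^2$ map $g:\Omega\to\mathbb R^{n-k}$ with $g(0)=0$, $Dg(0)=0$ and $\|D^2g\|\le1/r$, such that $\Phi_x(u)=x+(u,g(u))$ satisfies $S\cap B(x,r)\subset\Phi_x(\Omega)\subset S$.
2. $p:S\to[0,\infty)$ vanishes outside $B_\rho$. For each $x\in S$ there is a polynomial $P_x$ of degree less than $\beta$, with coefficients bounded by $L$, such that $|p(\Phi_x(u))-P_x(u)|\le L\|u\|^\beta$ on $\Omega$.

For $k=n$ we have $S=\mathbb R^n$, and $\mathcal P$ is a Hölder ball of compactly supported densities. Every compact $C^2$ submanifold without boundary satisfies the first property for suitable parameters.

The target is $f^*=\operatorname{prox}_R$, where $R=-\sigma^2\log p$ on $S$ and $R=+\infty$ elsewhere. It is unique almost everywhere (Appendix C.4). The error of a denoiser is
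$$
\operatorname{err}(f)=\mathbb E_y\|f(y)-f^*(y)\|^2 .
$$
An *estimator* is a jointly measurable function of the sample and of $y$. We write $\hat f_\gamma$ for the minimizer of $\mathcal L_{PM}(\cdot\,;\gamma,\mu_N)$, and $\Pi$ for the projection onto $B_\rho$.

**Theorem 4.2 (Learning via proximal matching, with rates).** *Let $0<\beta\le2$. There is a constant $C$, depending only on $k,\beta,L,\Lambda,\rho,r,\sigma$, such that the following hold for all $n\ge k$, $\mu\in\mathcal P$, $\gamma>0$ and $N\ge3$.*

*(a) The population minimizer satisfies $\operatorname{err}(f_\gamma)\le Cn\gamma^\beta$.*

*(b) Every estimator $\tilde f$ satisfies*
$$
\mathbb E\operatorname{err}(\Pi\tilde f)\le C\left(n\gamma^\beta+\sqrt{\frac{n\log N}{N\gamma^k}}+\mathbb E\sqrt{n\,\delta(\tilde f;\mu_N)}\right).
$$
*In particular, for $\gamma=(\log N/N)^{1/(2\beta+k)}$,*
$$
\mathbb E\operatorname{err}(\hat f_\gamma)\le Cn\left(\frac{\log N}{N}\right)^{\beta/(2\beta+k)} .
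$$

We prove this in Appendix C.4. The loss does not use $S$, yet the exponent depends only on the intrinsic dimension $k$. The ambient dimension enters at most linearly.

Part (b) involves no measure of model complexity. It applies to any network whose training gap is small, and the bandwidth alone prevents overfitting. LPNs can make this gap arbitrarily small. Indeed, softplus convex networks approximate convex functions locally uniformly (Huang et al., 2021), so their gradients approximate $\hat f_\gamma$ almost everywhere, and dominated convergence applies to $V$.

The rate is the first power, not the square, of the usual sup-norm rate for density estimation. An error $\varepsilon$ in the density can move a jump of $f^*$ by $\varepsilon$, which costs $\varepsilon$ in squared error. This cannot be avoided.

**Theorem 4.3 (Minimax lower bound).** *Let $\beta>0$ and $1\le k\le n$. Suppose that $\Lambda$ is at least the volume of a $k$-dimensional ball of radius $2\rho$, and that $L\ge L_0(k,\beta,\rho,r,\sigma)$. There are $c>0$ and $N_0$, independent of $n$, such that for $N\ge N_0$,*
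$$
\inf_{\tilde f}\sup_{\mu\in\mathcal P}\mathbb E\operatorname{err}(\tilde f)\ge c\left(\frac{\log N}{N}\right)^{\beta/(2\beta+k)},
$$
*where the infimum is over all estimators. The bound holds even if $S$ is known.*

The proof is in Appendix C.5. Thus the unmodified proximal matching loss is rate optimal for $\beta\le2$. For $k=n$, Theorem B.1 attains the lower bound for all $\beta>0$.

## 5 Conclusion

At every bandwidth, proximal matching targets an exact proximal operator. With a suitable bandwidth, it learns the MAP denoiser of a nonconvex Hölder prior at the optimal rate in $N$. We have not shown that stochastic gradient descent reaches a small training gap, or that the factor $n$ is necessary. Choosing $\gamma$ without knowing $\beta$ and $k$, and the case $\beta>2$ on an unknown manifold, also remain open here.

## References

- R. Bassett and J. Deride. Maximum a posteriori estimators as a limit of Bayes estimators. *Mathematical Programming*, 2019.
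- C. Berenfeld and M. Hoffmann. Density estimation on an unknown submanifold. *Electronic Journal of Statistics*, 2021.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- F. Chazal, D. Cohen-Steiner and Q. Mérigot. Boundary measures for geometric inference. *Foundations of Computational Mathematics*, 2010.
- B. Chen and J. C. Príncipe. Maximum correntropy estimation is a smoothed MAP estimation. *IEEE Signal Processing Letters*, 2012.
- D. Comaniciu and P. Meer. Mean shift: a robust approach toward feature space analysis. *IEEE TPAMI*, 2002.
- A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 2023.
- Z. Fang, S. Buchanan and J. Sulam. What's in a prior? Learned proximal networks for inverse problems. *ICLR*, 2024.
- Z. Fang, M. Díaz, S. Buchanan and J. Sulam. Beyond scores: proximal diffusion models. *NeurIPS*, 2025.
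- Y. Feng, J. Fan and J. A. K. Suykens. A statistical learning approach to modal regression. *JMLR*, 2020.
- R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing*, 2011.
- R. Gribonval and M. Nikolova. A characterization of proximity operators. *Journal of Mathematical Imaging and Vision*, 2020.
- C.-W. Huang, R. T. Q. Chen, C. Tsirigotis and A. Courville. Convex potential flows. *ICLR*, 2021.
- J. Kim, J. Shin, A. Rinaldo and L. Wasserman. Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension. *ICML*, 2019.
- M. Pereyra. Proximal Markov chain Monte Carlo algorithms. *Statistics and Computing*, 2016.
- S. Pesme, G. Meanti, M. Arbel and J. Mairal. MAP estimation with denoisers: convergence rates and guarantees. *NeurIPS*, 2025.
- H. Pritchard and R. Parhi. Plug-and-play methods provably converge even with improperly trained denoisers. arXiv:2609.33087, 2026.
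- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. V. Venkatakrishnan, C. A. Bouman and B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.
- B. Zhang, Z. Wang and Y.-F. Liu. Proximal-based generative modeling for Bayesian inverse problems. *ICML*, 2026.

## A Related Works

**Proximal matching.** The closest result is Theorem 3.2 of Fang et al. (2024), together with its discrete companion. Fang et al. (2025) use the loss in diffusion models and analyze sampling with exact proximal operators. Zhang et al. (2026, Proposition 3.4) identify the minimizer of the limiting risk for log-concave priors with compact support. Pritchard & Parhi (2026) extend the convergence theory of LPN-based solvers in a way that is independent of training. These results do not bound the distance from a trained denoiser to $f^*$.

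**MAP denoisers from posterior means.** Pesme et al. (2025) compute $f^*(y)$ by averaging posterior-mean denoisers, with error $\tilde O(1/j)$ after $j$ steps. They require a positive log-concave density whose logarithm has bounded third derivative. Their rate counts iterations, whereas ours counts samples. Gribonval (2011) showed that the posterior mean is a proximal operator. Proposition 3.1 is the analogue for the proximal matching loss.

**Mode-seeking losses.** Chen & Príncipe (2012) observed that the Gaussian-kernel loss selects the mode of a smoothed posterior. Bassett & Deride (2019) show that Bayes estimators for shrinking losses need not converge to a MAP estimator in general, and give sufficient conditions. Feng et al. (2020) obtain rates for modal regression, using concavity-type conditions to pass from excess risk to estimation error. Theorem 3.3 uses the Gaussian likelihood in place of such conditions.

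**Techniques.** Several tools are borrowed.

- Controlling gradients of convex functions by their values goes back to Chazal et al. (2010) and Delalande & Mérigot (2023, §5). Lemma C.1 is a Gaussian-weighted variant for exponentiated potentials.
- Inequality (C.2) is the ascent property of mean shift (Comaniciu & Meer, 2002).
- The measure $\nu$ is a positive-bandwidth version of the Moreau approximation of Pereyra (2016).
- Kernel estimators are known to adapt to intrinsic dimension (Kim et al., 2019; Berenfeld & Hoffmann, 2021), and Lemmas C.2 and C.3 follow that approach.
- The lower bound applies the standard Assouad and $\chi^2$-mixture arguments (Tsybakov, 2009) to a family built to have nearly tied posterior modes.

## B Additional Theorems

Let $k=n$ and $\beta>0$. Choose a Lipschitz function $\kappa$, supported in $B_1$, with $\int\kappa P=P(0)$ for every polynomial $P$ of degree less than $\beta$. Put $\kappa_\gamma=\gamma^{-n}\kappa(\cdot/\gamma)$ and define the reweighted loss
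$$
\mathcal L_\kappa(f)=-\mathbb E\left[\kappa_\gamma(f(y)-x)\,\frac{\varphi(y-f(y))}{\varphi(y-x)}\right],\qquad x\sim\mu_N,\quad y=x+\sigma v .
$$

**Theorem B.1 (Higher smoothness).** *The loss $\mathcal L_\kappa$ has an almost everywhere unique minimizer $\hat f$, which is a proximal operator. For $\gamma=(\log N/N)^{1/(2\beta+n)}$ and $N\ge3$,*
$$
\sup_{\mu\in\mathcal P}\mathbb E\operatorname{err}(\hat f)\le C(\log N/N)^{\beta/(2\beta+n)},
$$
*where $C$ depends only on $\kappa$, $\sigma$ and the parameters of $\mathcal P$.*

The proof is in Appendix C.6.

## C Proofs

Throughout, we write
$$
t_y(x)=\frac{\varphi(y-x)}{\varphi(y)}=\exp\left(\frac{\langle x,y\rangle-\|x\|^2/2}{\sigma^2}\right).
$$

### C.1 Proof of Proposition 3.1

Let $m(z,y)$ be the mean of the probability measure proportional to $e^{-\|z-x\|^2/\gamma^2}\varphi(y-x)\mu(dx)$. Jensen's inequality under this measure gives, for all $z,y,h\in\mathbb R^n$,
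$$
F(z,y+\sigma h)\ge F(z,y)\exp\big(\langle h,m(z,y)-y\rangle/\sigma-\|h\|^2/2\big),\tag{C.1}
$$
$$
F(m(z,y),y)\ge F(z,y)\exp\big(\|m(z,y)-z\|^2/\gamma^2\big).\tag{C.2}
$$
For (C.1), use $\varphi(y+\sigma h-x)=\varphi(y-x)e^{\langle h,x-y\rangle/\sigma-\|h\|^2/2}$. For (C.2), use that $\|z-x\|^2-\|m-x\|^2$ has mean $\|m-z\|^2$.

The function $F(\cdot,y)$ is positive, continuous and vanishes at infinity, so it has a maximizer. By (C.2), any maximizer $z$ equals $m(z,y)$, and so lies in the closed convex hull of $\operatorname{supp}\mu$. Inequality (C.1) then gives
$$
\psi_\gamma(y+\sigma h)\ge\psi_\gamma(y)+\langle z,\sigma h\rangle .
$$
Thus $\psi_\gamma$ has a subgradient at every point and is convex. Wherever it is differentiable, $\nabla\psi_\gamma(y)$ is the only maximizer.

Finally, $V(f;\mu)\le\int M=V(f_\gamma;\mu)\le1$. The first inequality is an equality exactly when $f(y)$ is a maximizer for almost every $y$. ∎

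### C.2 Proof of Theorem 3.2

Let $U_0(y)=\max_x\bar p(x)t_y(x)$. In case 1, the maximum is attained because $\bar p\,t_y$ is upper semicontinuous and vanishes at infinity. In case 2, it is the largest atom of the finite measure $t_y\mu$. The maximizers form the set $\operatorname{prox}_{-\sigma^2\log\bar p}(y)$.

The function $\psi_0=\sigma^2\log U_0$ is a finite maximum of affine functions, in the sense that the maximum is finite at each $y$. Hence it is convex, and every maximizer lies in $\partial\psi_0(y)$.

Put $u_\gamma(y)=\max_z\int e^{-\|z-x\|^2/\gamma^2}t_y(x)\,\mu(dx)$, so that $\sigma^2\log u_\gamma-\psi_\gamma$ is constant.

*Case 1.* The quantity $(\pi\gamma^2)^{-n/2}u_\gamma(y)$ is the supremum of the convolution of $pt_y$ with a Gaussian density. It is at most $\|pt_y\|_\infty$. It converges to this value, because the convolutions converge to $pt_y$ almost everywhere. Moreover, $\|pt_y\|_\infty=U_0(y)$, since $p\le\bar p$ almost everywhere and $t_y$ is continuous.

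*Case 2.* Clearly $u_\gamma(y)\ge U_0(y)>0$, so the maximizers $z_\gamma$ stay bounded for $\gamma\le1$. Along a sequence $\gamma\to0$ with $z_\gamma\to z$, we have $\limsup u_\gamma(y)\le(t_y\mu)(B(z,t))$ for every $t>0$. Letting $t\to0$ shows that $u_\gamma(y)\to U_0(y)$.

In both cases $\psi_\gamma\to\psi_0$ pointwise, up to additive constants. Under pointwise convergence of finite convex functions, subgradients converge to $\nabla\psi_0(y)$ wherever this gradient exists (Rockafellar, 1970, Theorem 24.5). ∎

### C.3 Proof of Theorem 3.3

All expectations in this proof are under $\nu$. Define
$$
w(y)=\frac{F(f(y),y)}{M(y)}\in(0,1],\qquad a(y)=\frac{m(f(y),y)-y}{\sigma},\qquad a_*(y)=\frac{f_\gamma(y)-y}{\sigma}.
$$
Then $\mathbb E(1-w)=\delta$. If $\delta=0$, then $f=f_\gamma$ almost everywhere, so assume $\delta>0$.

Apply (C.1) with $z=f(y)$ and with $z=f_\gamma(y)$:
$$
\max\{we^{\langle h,a\rangle},e^{\langle h,a_*\rangle}\}\le e^{\|h\|^2/2}\,\frac{M(y+\sigma h)}{M(y)} .
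$$
Translation invariance of Lebesgue measure gives
$$
\mathbb E\max\{we^{\langle h,a\rangle},e^{\langle h,a_*\rangle}\}\le e^{\|h\|^2/2}\qquad\text{for all }h.\tag{C.3}
$$
In particular, $\mathbb Ee^{\langle h,a_*\rangle}\le e^{\|h\|^2/2}$. Expanding at $h=0$ gives $\mathbb Ea_*=0$ and $\mathbb E\langle h,a_*\rangle^2\le\|h\|^2$.

Since $e^s\ge1+s$, the maximum in (C.3) is at least
$$
1+\langle h,a_*\rangle+\big(w\langle h,a-a_*\rangle-(1-w)(1+\langle h,a_*\rangle)\big)_+ .
$$
By Cauchy–Schwarz and $\mathbb E(1-w)^2\le\delta$, it follows that
$$
\mathbb E\,w\langle h,a-a_*\rangle_+\le e^{\|h\|^2/2}-1+\delta+\|h\|\sqrt\delta .
$$
Take $h=\sqrt\delta\,u$ with $\|u\|=1$. As $e^{\delta/2}-1\le\delta$, we obtain $\mathbb E\,w\langle u,a-a_*\rangle_+\le3\sqrt\delta$.

For $u$ uniform on the sphere, the mean of $\langle u,b\rangle_+$ is at least $\|b\|/\sqrt{2\pi n}$. Averaging over $u$ and using $3\sqrt{2\pi}<8$ yields
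$$
\mathbb E\,w\|m(f(y),y)-f_\gamma(y)\|\le8\sigma\sqrt{n\delta}.
$$
Next, (C.2) gives $\|f(y)-m(f(y),y)\|^2\le\gamma^2\log(1/w)$. Since $w^2\log(1/w)\le1-w$,
$$
\mathbb E\,w\|f(y)-m(f(y),y)\|\le\gamma\sqrt\delta .
$$
Add the last two bounds, and use $\min\{d,T\}\le wd+(1-w)T$ with $d=\|f-f_\gamma\|$. ∎

### C.4 Proof of Theorem 4.2

Both $f^*$ and $\hat f_\gamma$ are gradients of convex potentials. We first show that the mean squared distance between such gradients is linear in a weighted uniform distance between the exponentiated potentials. We then bound that distance by a bias term and a sampling term.

Constants $C$ and $c$, and those implicit in $O(\cdot)$, depend only on $k,\beta,L,\Lambda,\rho,r,\sigma$. We write $\mathbb E_0$ for expectation over $y\sim\mathcal N(0,\sigma^2I)$.

#### C.4.1 Geometry and a weight function

The charts satisfy $\|g(u)\|\le\|u\|^2/(2r)$ and $\|Dg(u)\|\le\|u\|/r$. Hence $\Phi_x$ is $2$-Lipschitz, $\|\Phi_x(u)-x\|\ge\|u\|$, and the Jacobian of $\Phi_x$ satisfies $1\le J(u)\le1+C\|u\|^2$. Also, $p$ is continuous and $p\le L$.

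If $t\le r/2$ and $B(z,t)$ contains a point $x\in S$, then $S\cap B(z,t)\subset\Phi_x(\{\|u\|<2t\})$. Together with $\mu(\mathbb R^n)=1$, this gives
$$
\mu(B(z,t))\le Ct^k\qquad\text{for all }z\in\mathbb R^n,\ t>0.\tag{C.4}
$$

Let $K=S\cap B_{\rho+3r}$ and $H(y)=\max_{x\in K}|\langle x,y\rangle|$. Choose a maximal family of points $x_i\in K$ at mutual distances at least $r$. The sets $\Phi_{x_i}(\{\|u\|<r/4\})$ are disjoint, lie in $S\cap B_{2\rho}$, and each has measure at least $c$. So there are at most $C$ points, and their charts cover $K$. Consequently, $K$ can be covered by $Ct^{-k}$ balls of radius $t$ for $0<t\le4\rho$.

Dudley's entropy bound now gives $\mathbb E_0H\le C$. Since $H$ is $2\rho$-Lipschitz, Gaussian concentration gives $\mathbb E_0e^{3H/\sigma^2}\le C$ (for both tools, see Boucheron et al., 2013). Define
$$
W(y)=\exp\left(\frac{H(y)}{\sigma^2}+\frac{\|y\|^2}{8n\sigma^2}\right).
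$$
We have $\mathbb E_0e^{3\|y\|^2/(8n\sigma^2)}=(1-\frac3{4n})^{-n/2}\le2$, and $\|\nabla W\|\le C(1+\|y\|/n)W$ almost everywhere. Hölder's inequality therefore yields
$$
\mathbb E_0\big[(1+H)W+\|\nabla W\|\big]\le C.\tag{C.5}
$$

Put $U_0(y)=\max_{x\in S}p(x)t_y(x)$. As in Appendix C.2, $\sigma^2\log U_0$ is convex and every maximizer is a subgradient. So $f^*$ is almost everywhere unique and equals $\nabla(\sigma^2\log U_0)$. The density of the observation $y$ is $\varphi(y)\int_Spt_y\,d\mathcal H^k\le\Lambda\varphi(y)U_0(y)$. Hence
$$
\operatorname{err}(f)\le\Lambda\,\mathbb E_0\big[U_0\|f-f^*\|^2\big].\tag{C.6}
$$

#### C.4.2 Stability of proximal operators

**Lemma C.1 (From potentials to gradients).** *Let $\psi_0,\psi_1$ be finite convex functions whose gradients $f_0,f_1$ lie almost everywhere in $\operatorname{conv}K$. Put $E_j=e^{\psi_j/\sigma^2}$. If $|E_1-E_0|\le\varepsilon W$ everywhere, then*
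$$
\mathbb E_0\big[E_0\|f_1-f_0\|^2\big]\le C\varepsilon .
$$

*Proof.* The potentials are $2\rho$-Lipschitz. So $G=(E_1-E_0)\varphi$ is locally Lipschitz, and $G$ and $\nabla G$ are integrable. Almost everywhere,
$$
\sigma^2\nabla G=E_0\varphi\,(f_1-f_0)+G\,(f_1-y).
$$
Therefore
$$
\mathbb E_0\big[E_0\|f_1-f_0\|^2\big]=\sigma^2\int\langle\nabla G,f_1-f_0\rangle-\int G\,\langle f_1-y,f_1-f_0\rangle .
$$
The last integral is at most $\varepsilon\,\mathbb E_0[(8\rho^2+2H)W]$ in absolute value.

For the first integral, convolve $f_j$ with a smooth, compactly supported probability density of width $s$. The resulting field $f_j^s$ takes values in $\operatorname{conv}K$ and has bounded derivatives. Its divergence is nonnegative because $\psi_j$ is convex. Integrating by parts twice,
$$
\begin{aligned}
\sigma^2\int\langle\nabla G,f_1^s-f_0^s\rangle
&=-\sigma^2\int G\operatorname{div}(f_1^s-f_0^s)
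\le\varepsilon\sigma^2\int W\varphi\operatorname{div}(f_0^s+f_1^s)\\
&=\varepsilon\,\mathbb E_0\langle Wy-\sigma^2\nabla W,\,f_0^s+f_1^s\rangle
\le\varepsilon\,\mathbb E_0\big[2HW+4\rho\sigma^2\|\nabla W\|\big].
\end{aligned}
$$
Let $s\to0$ by dominated convergence, and apply (C.5). ∎

#### C.4.3 Bias and sampling error

All the errors in Theorem 4.2 are at most $4\rho^2$. Since $\beta\le2$, its bounds are trivial unless
$$
\gamma\le1\qquad\text{and}\qquad\gamma^2\le\sigma^2/(2n),
$$
which we now assume. For the same reason, in part (b) we may assume $N\gamma^k\ge n\log N$.

For $\lambda\in\{\mu,\mu_N\}$, put
$$
U^\lambda(y)=\max_z\,(\pi\gamma^2)^{-k/2}\int e^{-\|z-x\|^2/\gamma^2}t_y(x)\,\lambda(dx).
$$
By Proposition 3.1, the maximum is attained in $B_\rho\cap\operatorname{conv}K$. Moreover, $\sigma^2\log U^\lambda$ is convex, and its gradient is $f_\gamma$ for $\lambda=\mu$ and $\hat f_\gamma$ for $\lambda=\mu_N$.

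**Lemma C.2 (Bias).** *$|U^\mu-U_0|\le Cn\gamma^\beta W$ everywhere.*

*Proof.* Fix $y$ and set
$$
q=pt_y,\qquad \Gamma=(1+\|y\|^2)e^{H(y)/\sigma^2},\qquad P(z)=(\pi\gamma^2)^{-k/2}\int_Se^{-\|z-x\|^2/\gamma^2}q(x)\,d\mathcal H^k(x).
$$
Since $\Gamma\le CnW(y)$, it suffices to prove $|\max_{B_\rho}P-\max_Sq|\le C\Gamma\gamma^\beta$.

We have $0\le q\le L\Gamma$ and $\int_Sq\,d\mathcal H^k\le\Gamma$. Thus points at distance at least $r/4$ from $z$ contribute at most $C\Gamma\gamma^2$ to $P(z)$.

If $x\in S\cap B_{\rho+r}$, then $\Phi_x(\Omega)\subset K$. So $t_y\circ\Phi_x$ and its first two derivatives are bounded by $C\Gamma$. Combining this with the Hölder condition and the bound on $J$, we find $b\in\mathbb R^k$ such that
$$
q(\Phi_x(u))J(u)=q(x)+\langle b,u\rangle+O(\Gamma\|u\|^\beta),\qquad u\in\Omega.\tag{C.7}
$$
The linear term integrates to zero against any radial function on $\Omega$.

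*Upper bound.* Let $z\in B_\rho$, and let $x$ be a nearest point of $S$. If $\|z-x\|\ge r/4$, then $P(z)\le C\Gamma\gamma^2$. Otherwise, first-order optimality gives $z-x=(0,\xi)$ in the coordinates at $x$. With $\tau=1-\|\xi\|/r\ge3/4$,
$$
\|z-\Phi_x(u)\|^2=\|u\|^2+\|\xi-g(u)\|^2\ge\|\xi\|^2+\tau\|u\|^2 .
$$
Points of $S$ outside the chart are at distance at least $3r/4$ from $z$. Using $q\ge0$ and (C.7),
$$
P(z)\le e^{-\|\xi\|^2/\gamma^2}\tau^{-k/2}\big(q(x)+C\Gamma\gamma^\beta\big)+C\Gamma\gamma^2 .
$$
The prefactor is at most
$$
\exp\big(-\|\xi\|^2/\gamma^2+k\|\xi\|/r\big)\le\exp\big(k^2\gamma^2/(4r^2)\big)\le1+C\gamma^2 .
$$
Hence $P(z)\le\max_Sq+C\Gamma\gamma^\beta$.

*Lower bound.* Let $x\in B_\rho$ maximize $q$. On $\Omega$,
$$
e^{-\|\Phi_x(u)-x\|^2/\gamma^2}\ge e^{-\|u\|^2/\gamma^2}\left(1-\frac{\|u\|^4}{4r^2\gamma^2}\right).
$$
Integrate this against $(\pi\gamma^2)^{-k/2}q(\Phi_x(u))J(u)$. The quartic term and the Gaussian mass outside $\Omega$ each cost $O(\Gamma\gamma^2)$. By (C.7), $P(x)\ge q(x)-C\Gamma\gamma^\beta$. ∎

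**Lemma C.3 (Sampling error).** *There is a random variable $Z$ such that $|U^{\mu_N}-U^\mu|\le ZW$ everywhere and*
$$
\mathbb EZ\le C\left(\gamma^2+\sqrt{\frac{n\log N}{N\gamma^k}}\right).
$$

*Proof.* Let $s^{-2}=\gamma^{-2}+(2\sigma^2)^{-1}$, so that $\gamma/2\le s\le\gamma$. Completing the square, with $\bar z=s^2(z/\gamma^2+y/(2\sigma^2))$, gives
$$
e^{-\|z-x\|^2/\gamma^2}t_y(x)=\exp\left(\frac{\|y\|^2}{2\sigma^2}-\frac{\|y-z\|^2}{2\sigma^2+\gamma^2}\right)e^{-\|x-\bar z\|^2/s^2}.
$$
For $z\in\operatorname{conv}K$, the first exponent is at most $\gamma^2\|y\|^2/(4\sigma^4)+H(y)/\sigma^2\le\log W(y)$. We may therefore take
$$
Z=\gamma^{-k}\sup_{\bar z\in\mathbb R^n}\left|\int e^{-\|x-\bar z\|^2/s^2}\,d(\mu_N-\mu)(x)\right| .
$$
Centers outside $B_{\rho+1}$ give at most $\gamma^{-k}e^{-1/\gamma^2}\le C\gamma^2$.

The expression is Lipschitz in $\bar z$ with constant $C\gamma^{-k-1}\le CN^2$. Replacing $B_{\rho+1}$ by an $N^{-3}$-net therefore costs at most $C/N$. The net can be chosen with at most $(CN^3)^n$ points.

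At each net point we have a centered average of $N$ independent terms. Each term is bounded by $\gamma^{-k}$, and by (C.4) it has variance at most $C\gamma^{-k}$. By Bernstein's inequality and a union bound, the expected maximum over the net is at most
$$
C\left(\sqrt{\frac{n\log N}{N\gamma^k}}+\frac{n\log N}{N\gamma^k}\right).
$$
Since $n\log N\le N\gamma^k$ and $\gamma\le1$, the square root dominates both the second term and $1/N$. ∎

#### C.4.4 Conclusion of the proof

Part (a) follows from (C.6) and Lemmas C.1 and C.2.

For part (b), write $\hat U=U^{\mu_N}$ and $\varepsilon=Cn\gamma^\beta+Z$, so that $|\hat U-U_0|\le\varepsilon W$. Lemma C.1 and (C.6) give $\operatorname{err}(\hat f_\gamma)\le C\varepsilon$.

Let $\delta=\delta(\tilde f;\mu_N)$ and $d=\min\{\|\tilde f-\hat f_\gamma\|,2\rho\}$. The projection $\Pi$ is nonexpansive and fixes the values of $\hat f_\gamma$, so $\|\Pi\tilde f-\hat f_\gamma\|^2\le2\rho d$.

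Suppose first that $\varepsilon\le1$. Then $\hat U\le(L+1)W$, so $\mathbb E_0\hat U\le C$. For the prior $\mu_N$, the measure $\nu$ of Theorem 3.3 has density proportional to $\hat U\varphi$. That theorem, with $T=2\rho$, gives $\mathbb E_0[\hat Ud]\le C\sqrt{n\delta}$. Hence
$$
\mathbb E_0[U_0d]\le\mathbb E_0[\hat Ud]+2\rho\varepsilon\,\mathbb E_0W\le C(\sqrt{n\delta}+\varepsilon).
$$
By (C.6) and the triangle inequality,
$$
\operatorname{err}(\Pi\tilde f)\le C(\varepsilon+\sqrt{n\delta}).
$$
This bound is trivial when $\varepsilon>1$. Taking expectations and using Lemma C.3 proves (b).

The final assertion follows because $\Pi\hat f_\gamma=\hat f_\gamma$ and $\delta(\hat f_\gamma;\mu_N)=0$. ∎

### C.5 Proof of Theorem 4.3

Take $S=\mathbb R^k\times\{0\}$. The last $n-k$ coordinates of $y$ are independent noise and do not affect $f^*$. The argument below holds for each fixed value of them, so we may assume $n=k$. Write $x=(x_1,x')$, omitting $x'$ if $k=1$. We take $N$ large throughout.

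**The family.** Choose a smooth $\chi$ with values in $[0,1]$, supported in $B_\rho$ and equal to $1$ on $B_{\rho/2}$. Let
$$
p_0(x)=a\,\chi(x)\,e^{x_1^2/(2\sigma^2)},
$$
where $a$ is the normalizing constant. When $y_1=0$, the posterior of $p_0$ is flat in $x_1$ on $B_{\rho/2}$. A small bump therefore decides the location of its mode.

Let $b=\rho/(2\sqrt k)$. Choose a smooth $\zeta$ supported in the open unit ball, with $|\zeta|\le1$, $\int\zeta=0$, and $\zeta=1$ on $B_{1/4}$. For a constant $c_0\in(0,1]$ to be fixed later, put
$$
h=(\log N/N)^{1/(2\beta+k)},\qquad\varepsilon=c_0h^\beta,\qquad\ell=\max\{h,\sqrt\varepsilon\},\qquad A=\max\{4,\sqrt{8\sigma^2/a}\}.
$$
Let $z_1,\dots,z_J$ be a grid of spacing $A\ell$ in $[-b/2,b/2]^{k-1}$, with $J\ge c\ell^{1-k}$ points. For $k=1$, take $J=1$. Let $I_+$ be a grid of spacing $2h$ in $[b/2,3b/4]$, with $m\ge b/(8h)$ points, and let $I_-=-I_+$. For $\theta\in(I_-\cup I_+)^J$, define
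$$
p_\theta(x)=p_0(x)+\varepsilon\sum_{j=1}^J\zeta\left(\frac{x-(\theta_j,z_j)}{h}\right).
$$
For large $N$ we have $h<b/4$ and $\varepsilon\le a/2$. The bumps then have disjoint supports in $[-b,b]^k\subset B_{\rho/2}$, where $p_0\ge a$. So $p_\theta$ is a density.

Derivatives of the perturbation of order $i\le\lceil\beta\rceil$ are $O(h^{\beta-i})$. Its $\beta$-Hölder norm is therefore bounded uniformly in $N$ and $\theta$. Thus $p_\theta\in\mathcal P$ for a suitable $L_0$.

**Locating the mode.** For a small constant $c_1\le1/4$, define the disjoint sets
$$
Y_j=\{y:\ |y_1|\le c_1\varepsilon,\ \|y'-z_j\|\le c_1\ell\}.
$$
Fix $y\in Y_j$. The point $f^*(y)$ maximizes
$$
\Psi(x)=p_\theta(x)\,e^{-x_1^2/(2\sigma^2)}\exp\left(\frac{x_1y_1-\|y'-x'\|^2/2}{\sigma^2}\right).
$$
On $B_\rho$ we have $|x_1y_1|/\sigma^2\le\eta:=\rho c_1\varepsilon/\sigma^2$. We compare three regions.

- Outside all bumps, $\Psi\le ae^\eta$.
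- On a bump $i\ne j$, we have $\|y'-x'\|\ge A\ell/2$. Since $\ell^2\ge\varepsilon$ and $A^2\ge8\sigma^2/a$, it follows that $\Psi\le(a+\varepsilon)e^{\eta-\varepsilon/a}\le ae^\eta$.
- On bump $j$, take $x=(\theta_j,y')$ if $\ell=h$, and $x=(\theta_j,z_j)$ otherwise. In both cases the bump has height $\varepsilon$ at $x$, and $\|y'-x'\|^2\le c_1^2\varepsilon$.

With $c_2=e^{-\rho^2/(2\sigma^2)}$, the point chosen in the third case satisfies
$$
\Psi(x)\ge(a+c_2\varepsilon)\,e^{-\eta-c_1^2\varepsilon/(2\sigma^2)}\ge a\exp\left(\frac{c_2\varepsilon}{2a}-\eta-\frac{c_1^2\varepsilon}{2\sigma^2}\right).
$$
This exceeds $ae^\eta$ once $(2\rho c_1+c_1^2/2)/\sigma^2<c_2/(2a)$, and we fix such a $c_1$. Every maximizer then lies in bump $j$. So, on $Y_j$, the first coordinate of $f^*$ has the sign of $\theta_j$ and absolute value at least $b/4$.

**The sign cannot be estimated.** Let $\theta$ be uniformly distributed, and condition on all coordinates except $\theta_j$. Let $Q_\pm$ be the law of the sample given $\theta_j\in I_\pm$. Let $Q_0$ be the law of $N$ samples from the density $\tilde p$ obtained by removing bump $j$.

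Denote the candidate bumps, including their factor $\varepsilon$, by $\zeta_i$ for $i\in I_\pm$. They have integral zero and disjoint supports, on which $\tilde p\ge a$. Therefore
$$
\chi^2(Q_\pm\,\|\,Q_0)=\frac1{m^2}\sum_{i,i'\in I_\pm}\left(1+\int\frac{\zeta_i\zeta_{i'}}{\tilde p}\right)^N-1\le\frac{e^{CN\varepsilon^2h^k}}{m}=\frac{N^{Cc_0^2}}{m}.
$$
Choose $c_0$ so that $Cc_0^2\le1/(4\beta+2k)$. Since $m\ge c(N/\log N)^{1/(2\beta+k)}$, the right side tends to zero. For large $N$, the total variation distance between $Q_+$ and $Q_-$ is then at most $1/2$. Every test of the sign of $\theta_j$ errs with probability at least $1/4$.

Apply this to the sign of the first coordinate of $\tilde f(y)$. For each $y\in Y_j$, the squared error averaged over $\theta$ and the sample is at least $b^2/64$.

Under every $p_\theta$, the density of $y$ is at least $c$ on $B_\rho$, which contains all the $Y_j$. Each $Y_j$ has volume at least $c\varepsilon\ell^{k-1}$. The risk averaged over $\theta$ is thus at least $cJ\varepsilon\ell^{k-1}\ge c'\varepsilon$. ∎

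### C.6 Proof of Theorem B.1

Let $\hat p=\kappa_\gamma*\mu_N$. The factor $\varphi(y-x)$ cancels against the conditional density of $y$, so
$$
\mathcal L_\kappa(f)=-\int\hat p(f(y))\,t_y(f(y))\,\varphi(y)\,dy .
$$
The function $\hat p$ is continuous, is supported in $B_{\rho+\gamma}$, and integrates to one. Hence $\hat U(y)=\max_z\hat p(z)t_y(z)$ is positive and attained.

As in Appendix C.2, $\sigma^2\log\hat U$ is convex and every maximizer is a subgradient. So the minimizer is almost everywhere unique, and
$$
\hat f=\nabla(\sigma^2\log\hat U)=\operatorname{prox}_{-\sigma^2\log\hat p_+}.
$$

The error is bounded by a constant, so we may take $N$ large enough that $\gamma\le r$. Then $p$ and $\hat p$ are both supported in $K=B_{\rho+3r}$, and
$$
|\hat U-U_0|\le\|\hat p-p\|_\infty W .
$$
Neither Lemma C.1 nor (C.6) uses the restriction $\beta\le2$. Together they give $\operatorname{err}(\hat f)\le C\|\hat p-p\|_\infty$.

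The moment conditions on $\kappa$ and Definition 4.1 give $\|\kappa_\gamma*p-p\|_\infty\le C\gamma^\beta$. The variables $\kappa_\gamma(z-x_i)$ are bounded by $C\gamma^{-n}$, have variance at most $C\gamma^{-n}$, and are $C\gamma^{-n-1}$-Lipschitz in $z$. The net argument of Lemma C.3 therefore gives
$$
\mathbb E\|\hat p-\kappa_\gamma*p\|_\infty\le C\sqrt{\frac{\log N}{N\gamma^n}}=C\gamma^\beta .
$$
Adding the two bounds proves the theorem. ∎
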